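\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ve}[1]{\mathbf{#1}}
\DeclareMathOperator{\range}{range}

\title{Sampling the Winners: A Shorter Analysis of Sampling Kaczmarz-Motzkin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sampling Kaczmarz-Motzkin (SKM) method solves a consistent system $A\ve{x}=\ve{b}$ by repeatedly drawing a subset of the equations and projecting onto the most violated equation in that subset. Haddock and Ma bounded its expected progress in terms of the dynamic range of the residual, allowing any rank, any row norms and varying sample sizes. This note gives a shorter, self-contained proof of their theorem. We collect the winning row of every subset in one matrix. An SKM iteration is then an ordinary Randomized Kaczmarz iteration on that matrix, and the decrease asserted by the theorem is the true decrease multiplied by a ratio that is at most one. The simplification lies in this reduction; the elementary facts underneath are those of the original proof.
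\end{abstract}

\section{Introduction}

When a linear system $A\ve{x}=\ve{b}$ has very many equations, it is natural to solve it by enforcing one equation at a time. Let $A\in\mathbb{R}^{m\times n}$ be a nonzero matrix with rows $\ve{a}_1^\top,\dots,\ve{a}_m^\top$. In iteration $k$, the Kaczmarz method \cite{Kac} selects an index $i\in[m]$ and sets
\begin{equation}
\ve{x}_k=\ve{x}_{k-1}-\frac{\ve{a}_i^\top\ve{x}_{k-1}-b_i}{\|\ve{a}_i\|^2}\,\ve{a}_i .
\label{eq:update}
\end{equation}
Throughout, the system is consistent, $\ve{x}^*=A^\dagger\ve{b}$ is its unique solution in $\range(A^\top)$, and $\ve{e}_k=\ve{x}_k-\ve{x}^*$ is the error. The Euclidean, maximum and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. For $\tau\subseteq[m]$, the rows of $A$ and entries of $\ve{b}$ indexed by $\tau$ form $A_\tau$ and $\ve{b}_\tau$. The least positive singular value of $A$ is $\sigma_{\min}(A)$; equivalently, it is the minimum of $\|A\ve{v}\|$ over unit vectors $\ve{v}\in\range(A^\top)$.

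Variants of the method differ in how they select $i$. The \emph{Randomized Kaczmarz (RK) method} of Strohmer and Vershynin \cite{SV} draws it with probability $\|\ve{a}_i\|^2/\|A\|_F^2$. \emph{Motzkin's method (MM)} \cite{Agmon,MS} takes the most violated equation. De Loera, Haddock and Needell \cite{DHN} combined the two rules in the \emph{Sampling Kaczmarz-Motzkin (SKM) method}, which takes the most violated equation in a random sample. Haddock and Ma \cite[Theorem 1]{HM} proved a bound for SKM that reflects the benefit of a larger sample. Our purpose is to prove that theorem more simply, with the same hypotheses and the same constant.

\section{Previous Results}

Let $\beta_k\in[m]$ be the sample size in iteration $k$. The bound of \cite{HM} is expressed through the \emph{dynamic range}
\begin{equation}
\gamma_k=\frac{\sum_{\tau}\|A_\tau\ve{x}_{k-1}-\ve{b}_\tau\|^2}{\sum_{\tau}\|A_\tau\ve{x}_{k-1}-\ve{b}_\tau\|_\infty^2}.
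\label{eq:gamma}
\end{equation}
Here and below, $\tau$ runs over all subsets of $[m]$ of size $\beta_k$. Comparing the sums term by term gives $1\le\gamma_k\le\beta_k$. The case $\beta_k=m$ was used earlier by Haddock and Needell \cite{HN} to analyze MM.

For rows of unit norm, the analyses in \cite{Agmon,SV,DHN} give MM, RK and SKM the same worst-case contraction factor, $1-\sigma_{\min}^2(A)/m$. The following special case of the theorem of \cite{HM} multiplies the guaranteed decrease by $\beta/\gamma_k$. It is derived in Remark~\ref{rem:unit}.

\begin{corollary}[Haddock and Ma]\label{cor:unit}
If all rows of $A$ have unit norm, $\ve{x}_0\in\range(A^\top)$, and SKM draws uniform samples of size $\beta$, then whenever $\ve{e}_{k-1}\ne\ve{0}$,
\[
\mathbb{E}_{\tau_k}\|\ve{e}_k\|^2\le\Big(1-\frac{\beta\,\sigma_{\min}^2(A)}{\gamma_k m}\Big)\|\ve{e}_{k-1}\|^2,
\]
where $\mathbb{E}_{\tau_k}$ is the expectation over the $k$th sample given the past.
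\end{corollary}

The simplest earlier proof of the general theorem that we know is the original one, which is already elementary. It expands the squared error, rewrites the progress as the maximum norm of a sub-residual, and passes the expectation over subsets through a chain of seven relations. Essentially the same computation recurs in the sparse extension of Yuan, Zhang and Wang \cite[Theorem 4.2]{YZW} and the block extension of Zhang and Li \cite[Theorem 1]{ZL}.

We replace that computation by the one for RK. The fact that sampling by squared row norms cancels the denominator in \eqref{eq:update} is the idea of Strohmer and Vershynin \cite{SV}, and Haddock and Ma chose their distribution to obtain the same cancellation. Exact one-step identities for general adaptive sampling appear in \cite[Lemmas 2 and 3]{GMMN}. The nearest precursor of our auxiliary matrix is in \cite[Section 2]{DHN}, where the residual is sorted and the samples won by each row are counted. We do not need these multiplicities.

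\section{Main Results}

We first recall the \emph{generalized SKM method} of \cite{HM}. In iteration $k$, assign to each subset $\tau$ a \emph{winner} $t(\tau)\in\tau$ that maximizes $|\ve{a}_i^\top\ve{x}_{k-1}-b_i|$ over $i\in\tau$, breaking ties in any way. Draw $\tau_k$ from the distribution
\begin{equation}
p(\tau)=\frac{\|\ve{a}_{t(\tau)}\|^2}{\sum_{\tau'}\|\ve{a}_{t(\tau')}\|^2},
\label{eq:p}
\end{equation}
and apply \eqref{eq:update} with $i=t(\tau_k)$. Both $t$ and $p$ depend on $\ve{x}_{k-1}$, and $\beta_k$ may depend on the past.

If an iterate solves the system, the method remains there. Otherwise some winner has a nonzero residual, and by consistency its row is nonzero. The denominators in \eqref{eq:gamma} and \eqref{eq:p} are then positive. A zero row is never selected.

\begin{theorem}[Haddock and Ma]\label{thm:main}
Let $A\ve{x}=\ve{b}$ be consistent and let $\ve{x}_0\in\range(A^\top)$. In every iteration of generalized SKM with $A\ve{x}_{k-1}\neq\ve{b}$,
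\begin{equation}
\mathbb{E}_{\tau_k}\|\ve{x}_k-\ve{x}^*\|^2\le
\Bigg(1-\frac{\beta_k\binom{m}{\beta_k}\sigma_{\min}^2(A)}{\gamma_k\,m\sum_{\tau}\|\ve{a}_{t(\tau)}\|^2}\Bigg)\|\ve{x}_{k-1}-\ve{x}^*\|^2 .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $\ve{e}=\ve{e}_{k-1}$, so that $A\ve{x}_{k-1}-\ve{b}=A\ve{e}$. Let $B$ be the matrix with one row $\ve{a}_{t(\tau)}^\top$ for each $\tau$, repetitions included.

The iteration is an RK iteration on $B$: it draws a row $\ve{a}^\top$ of $B$ with probability $\|\ve{a}\|^2/\|B\|_F^2$ and removes from $\ve{e}$ its component along $\ve{a}$, which has squared length $(\ve{a}^\top\ve{e})^2/\|\ve{a}\|^2$. Hence the expected decrease of the squared error is $\|B\ve{e}\|^2/\|B\|_F^2$.

The denominator of $\gamma_k$ is $\|B\ve{e}\|^2$. Its numerator is $\frac{\beta_k}{m}\binom{m}{\beta_k}\|A\ve{e}\|^2$, since each index lies in a fraction $\beta_k/m$ of the subsets. So the decrease asserted in \eqref{eq:main} is
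\begin{equation}
\frac{\beta_k\binom{m}{\beta_k}\sigma_{\min}^2(A)\|\ve{e}\|^2}{\gamma_k\,m\,\|B\|_F^2}
=\frac{\|B\ve{e}\|^2}{\|B\|_F^2}\cdot\frac{\sigma_{\min}^2(A)\|\ve{e}\|^2}{\|A\ve{e}\|^2}.
\label{eq:factor}
\end{equation}
The first factor is the true expected decrease. The second is at most one, because $\ve{x}_0$, $\ve{x}^*$ and all the steps, and therefore $\ve{e}$, lie in $\range(A^\top)$.
\end{proof}

The proof does not invoke the convergence theorem for RK, and it needs nothing about the rank or singular values of $B$. It is therefore harmless that $B$ changes from one iteration to the next.

The statement in \cite{HM} also describes the convergence as at least linear in expectation. The factor in \eqref{eq:main} is random, so to obtain this we bound it by a constant before iterating.

\begin{corollary}\label{cor:linear}
If $\ve{x}_0\in\range(A^\top)$, then for any choice of sample sizes generalized SKM satisfies
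\[
\mathbb{E}\|\ve{e}_k\|^2\le\rho^k\|\ve{e}_0\|^2,
\qquad
\rho=1-\frac{\sigma_{\min}^2(A)}{m\max_i\|\ve{a}_i\|^2}\in[0,1).
\]
\end{corollary}

\begin{proof}
We have $\rho\in[0,1)$ because $0<\sigma_{\min}^2(A)\le\|A\|_F^2\le m\max_i\|\ve{a}_i\|^2$. Inserting $\gamma_k\le\beta_k$ and $\sum_\tau\|\ve{a}_{t(\tau)}\|^2\le\binom{m}{\beta_k}\max_i\|\ve{a}_i\|^2$ in \eqref{eq:main} gives $\mathbb{E}_{\tau_k}\|\ve{e}_k\|^2\le\rho\|\ve{e}_{k-1}\|^2$. This also holds once the system is solved, since both sides then vanish. Take full expectations and induct on $k$.
\end{proof}

\begin{remark}\label{rem:unit}(Unit rows, RK and MM)
For unit rows, \eqref{eq:p} is uniform and $\|B\|_F^2=\binom{m}{\beta_k}$, which gives Corollary~\ref{cor:unit}. For $\beta_k=1$ and arbitrary rows, $B=A$ and $\gamma_k=1$, so \eqref{eq:main} is the bound of \cite{SV}. For $\beta_k=m$, the matrix $B$ is the single row selected by MM.
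\end{remark}

\begin{remark}(Other distributions)
Every sample produces a nonnegative decrease. Sampling from any distribution $\tilde p\ge\epsilon p$ therefore achieves at least $\epsilon$ times the decrease in \eqref{eq:main}, where selecting a zero row means not moving. This is the one-step bound of \cite[Corollary 2]{HM}.
\end{remark}

\begin{remark}(Comparison with the original proof)
The matrix $B$ accounts at once for three things that \cite{HM} handles separately. The distribution \eqref{eq:p} is its row-norm distribution, the sum in \eqref{eq:main} is $\|B\|_F^2$, and the sum of squared maximum norms in \eqref{eq:gamma} is $\|B\ve{e}\|^2$. No expectation computation specific to SKM remains, and $\gamma_k$ enters only through the substitution \eqref{eq:factor}.

Besides the Pythagorean theorem, both proofs use the singular value bound and the number of subsets containing a given index. We do not remove these two facts, and indeed the theorem implies both. Dividing by the true decrease shows that \eqref{eq:main} is equivalent to
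\[
\sum_\tau\|A_\tau\ve{e}\|^2\ge\frac{\beta_k}{m}\binom{m}{\beta_k}\sigma_{\min}^2(A)\|\ve{e}\|^2 .
\]
For $\beta_k=1$ this is the singular value bound. For $A=I$ and $\ve{e}$ a coordinate vector, it says that every index lies in at least the average number of subsets, and hence in exactly that number.
\end{remark}

\section{Analysis of the Dynamic Range}

The factorization \eqref{eq:factor} shows when the bound is attained and what the dynamic range measures. Both conclusions are implicit in the computation of \cite{HM}, whose authors attribute the slack seen in their experiments to the singular value estimate. Coleman \cite[Remark 1]{Coleman} makes an observation like part (ii) for residual-weighted Jacobi iterations.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\ve{e}=\ve{e}_{k-1}$.
\begin{enumerate}
\item[(i)] For any sample size, equality holds in \eqref{eq:main} if and only if $A^\top A\ve{e}=\sigma_{\min}^2(A)\ve{e}$.
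\item[(ii)] If the rows of $A$ have equal norms, the expected decrease of the squared error under SKM is exactly $\beta_k/\gamma_k$ times that under RK from the same iterate.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:factor}, equality holds exactly when $\|A\ve{e}\|^2=\sigma_{\min}^2(A)\|\ve{e}\|^2$. Expanding $\ve{e}\in\range(A^\top)$ in right singular vectors gives (i). For equal row norms, $\|A\|_F^2/\|B\|_F^2=m/\binom{m}{\beta_k}$, so the ratio in (ii) is
\[
\frac{\|B\ve{e}\|^2/\|B\|_F^2}{\|A\ve{e}\|^2/\|A\|_F^2}
=\frac{m\,\|B\ve{e}\|^2}{\binom{m}{\beta_k}\|A\ve{e}\|^2}
=\frac{\beta_k}{\gamma_k}.\qedhere
\]
\end{proof}

\section{Conclusion}

An iteration of generalized SKM is an RK iteration on the matrix of winning rows. With this observation, the theorem of Haddock and Ma follows in full from the single identity \eqref{eq:factor}. The first factor in that identity is exact and carries all dependence on the sample size and the greedy rule. The second factor is the only loss, and it is the same loss as in the analysis of RK.

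\end{document}
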